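\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cov}{\mathsf{Cov}_P}
\newcommand{\wh}{\widehat}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\DKW}{\mathrm{DKW}}
\newcommand{\DW}{\mathrm{DW}}

\title{Simultaneous Guarantees for Conformal Prediction:\\
A Proof by Comparing Two Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who inspects conformal prediction sets before settling on a
miscoverage level needs a guarantee that holds at all levels at once. Sarkar
and Kuchibhotla obtained one from confidence bands for the distribution
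function of the score, and quantified it for the Dvoretzky--Kiefer--Wolfowitz
(DKW) and D\"umbgen--Wellner bands. Their analysis imports Massart's sharp DKW
inequality and two tail inequalities for beta distributions. In this work, we
prove all three of their theorems from first principles. A single inequality,
obtained by comparing volumes in the cubes $[0,1]^m$ and $[-\lambda,1]^m$,
replaces the three imported results. In particular, we reach Massart's constant
by one-variable calculus, with no martingale, maximal inequality or minimax
theorem. No constant is weakened, and the fixed-level guarantees no longer
require a continuous score distribution.
\end{abstract}

\section{Introduction}

\subsection{Split conformal inference}
Conformal methods turn an arbitrary prediction algorithm into prediction sets
that are valid in finite samples \citep{lei}. In the split version, observations
$Z_1,\dots,Z_n$ from a distribution $P$ on $\mathcal Z$ are divided into two
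groups. The training group is used to fit a score $s:\mathcal Z\to\R$. The
calibration group, of size $m$, supplies scores $S_1,\dots,S_m$. These determine
a threshold $\wh Q_\al$, and the method reports
$\wh C_\al=\{z:s(z)\le\wh Q_\al\}$.

\subsection{Fixed-level and simultaneous guarantees}
Both guarantees that we study concern the following random variable.

\begin{definition}\textbf{[Coverage probability]}
For a set $\wh C$ computed from the data, $\cov(\wh C):=P(\wh C)$ is the
conditional probability, given the data, that a fresh draw $Z\sim P$ falls in
$\wh C$.
\end{definition}

The $(\al,\delta)$-probably approximately correct (PAC) guarantee fixes $\al$ in
advance and asks that $\prob(\cov(\wh C_\al)\ge1-\al)\ge1-\delta$ \citep{vovk}.
To let the data choose $\al$, \citet{sk} ask for the \emph{simultaneous
$\delta$-PAC guarantee}
\[
\prob\big(\cov(\wh C_\al)\ge 1-\al\ \text{ for all }\al\in(0,1)\big)\ge1-\delta .
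\]
They obtain it from a confidence band for the cumulative distribution function
(CDF) of the score. Bands are put to a related use for conformal $p$-values by
\citet{bates}. For marginal guarantees at a data-dependent level, see
\citet{gauthier}.

\subsection{Limitations of the existing proof}
The result of \citet{sk} has two layers. Their Theorem~2.1 says that any valid
band gives simultaneous lower and upper bounds on coverage. This step is a
substitution. We include it, but claim no new idea for it. The work lies in the
second layer: showing that a concrete band is valid, and bounding how
conservative the resulting sets are (their Theorems~3.1 and~3.2). Here they use
the sharp DKW inequality of \citet{massart}, the beta law of uniform order
statistics, two inequalities of \citet{henzi}, and a separate comparison for
discrete scores. Massart's inequality is by far the hardest of these, and a
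proof that cites it leaves the main difficulty out of sight.

We prove both layers without citing any of these results. The idea is to let a
uniform sample range over $[-\lambda,1]$ instead of $[0,1]$. Consider the samples
whose order statistics fall below a boundary $b_1\le\dots\le b_m$ for the last
time at index $k$. Enlarging the interval multiplies their volume by exactly
$(1+\lambda/b_k)^k$. The enlarged sets remain disjoint, so they must fit together
inside a cube of volume $(1+\lambda)^m$. A linear boundary then gives the
simultaneous DKW guarantee, and a boundary with one step gives both fixed-level
guarantees.

\paragraph{Organization.} Section~\ref{sec:form} recalls how bands produce
prediction sets. Section~\ref{sec:methods} reviews earlier proofs, states the
volume inequality and applies it to the two bands. Section~\ref{sec:concl}
summarizes the simplification. All proofs are in the appendices. The three
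theorems carry the same numbers as in \citet{sk}.

\section{Problem Formulation}\label{sec:form}

\subsection{From CDF bands to prediction sets}
Let $F(t)=P\{z:s(z)\le t\}$ be the CDF of the score given the training data. A
\emph{band} is a pair of data-dependent functions $\ell\le u$ on $\R$. It is
\emph{valid} at level $\delta\in(0,1)$ if
\[
\prob\big(\ell(t)\le F(t)\le u(t)\ \text{ for all }t\in\R\big)\ge1-\delta .
\]
Algorithm~1 of \citet{sk} picks, for each $\al\in(0,1)$, a threshold $\wh Q_\al$
with $\ell(\wh Q_\al)\ge1-\al$, and returns $\wh C_\al=\{z:s(z)\le\wh Q_\al\}$.
A finite threshold need not exist, so we allow $\wh Q_\al=\infty$ and put
$\ell(\infty)=F(\infty)=u(\infty)=1$.

\begin{theorem}\label{thm:main}
For any valid band,
\begin{equation}\label{eq:main}
\prob\big(1-\al\le\cov(\wh C_\al)\le1-\al+R_\al\ \text{ for all }\al\in(0,1)\big)
\ge1-\delta,
\end{equation}
where
$R_\al:=[\ell(\wh Q_\al)-(1-\al)]+[u(\wh Q_\al)-\ell(\wh Q_\al)]\ge0$.
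\end{theorem}

The calibration scores need not be independent in this statement. Independence
enters when one has to exhibit a valid band.

\subsection{Step bands}\label{sec:step}
From here on, we condition on the training data and assume that
$S_1,\dots,S_m$ are IID with an arbitrary CDF $F$, where $m\ge1$. Let $\wh F$ be
their empirical CDF. Both bands below are \emph{step bands}: there are
deterministic numbers $\ell_j\le j/m\le u_j$, $0\le j\le m$, such that
\[
\ell(t)=\ell_j\quad\text{and}\quad u(t)=u_j\qquad
\text{for $t\in\R$ with }\wh F(t)=j/m .
\]
For such a band, $\wh Q_\al$ is the smallest $t\le\infty$ with
$\ell(t)\ge1-\al$. Put $\ell_{m+1}=u_{m+1}=1$ to account for the infinite
threshold, and define
\[
w_j:=u_j-\ell_j,\qquad
j_\al:=\min\{j:\ell_j\ge1-\al\}\in\{1,\dots,m+1\}.
\]
The fixed-level bounds involve the point of $[1-\al,1-\al+\Delta]$ nearest to
$1/2$, namely
\[
\pi_\al(\Delta):=\begin{cases}
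1-\al,&\al\le1/2,\\
1/2,&1/2<\al\le1/2+\Delta,\\
1-\al+\Delta,&\al>1/2+\Delta.
\end{cases}
\]

\section{Methods}\label{sec:methods}
Let $U_1,\dots,U_m$ be IID uniform on $(0,1)$, with order statistics
$U_{(1)}\le\dots\le U_{(m)}$ and empirical CDF $G$. For $a\in[0,1]$ and
$x\in(0,1)$, with $0\log0=0$, write
\[
v(x):=x(1-x),\qquad K(a,x):=a\log\frac ax+(1-a)\log\frac{1-a}{1-x}.
\]

\subsection{Proofs of band validity: literature review}\label{sec:lit}
\citet{dkw} proved that $\prob(\sup_x\{G(x)-x\}>\eps)\le ce^{-2m\eps^2}$ for an
unspecified constant $c$. By a long and delicate analysis, \citet{massart}
obtained $c=1$ whenever $e^{-2m\eps^2}\le1/2$. That is the constant built into
the DKW prediction sets.

The closest argument to ours is that of \citet{reeve}, who shortened the proof
greatly and removed the restriction on $\eps$. He shows that
$(1+\lambda)^{-m}(1+\lambda/x)^{mG(x)}$ is a reverse martingale in $x$, applies
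Doob's inequality on dyadic grids, and passes to the limit. He then takes
$\lambda$ at a saddle point. To find it, he constructs two continuous
best-response maps from an implicit function lemma and locates a fixed point of
their composition. His theorem also covers subintervals, which we do not need.
Recently, \citet{leboudec} announced a less technical proof than Reeve's. We had
access to only part of the abstract of that paper, so we can neither compare
the two arguments line by line nor rule out an overlap.

We owe two things to Reeve: the expression in Lemma~\ref{lem:vol}, which could
also be derived from his martingale, and the plan of tuning $\lambda$ until the
exponent becomes a value of $K$. Splitting according to the last crossing is
classical and underlies Bolshev's recursion \citep[Section~9.3]{sw}. What we add
is the comparison of two cubes, which replaces the martingale argument, and a
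convexifying substitution, which reduces the choice of $\lambda$ to a sign change
of one explicit function.

\subsection{Volume comparison method}

\begin{lemma}[Volume inequality]\label{lem:vol}
If $0\le b_1\le\dots\le b_m\le1$ and $\lambda>0$, then
\[
\prob\big(U_{(k)}\le b_k\text{ for some }k\big)\le
\max_{1\le k\le m}\ (1+\lambda)^m\Big(\frac{b_k}{b_k+\lambda}\Big)^k .
\]
\end{lemma}

Two choices of boundary give the two tail bounds that we need. Both bounds are
known. The first is the Chernoff bound for a binomial variable
\citep{hoeffding}, and the second is Massart's inequality in Reeve's
unrestricted form.

\begin{lemma}\label{lem:tail}
\textup{(a)} If $1\le j\le m$, $p\in(0,1)$ and $p\le a\le j/m$, then
$\prob(U_{(j)}\le p)\le e^{-mK(a,p)}$.

\noindent\textup{(b)} For every $\eps>0$,
$\prob\big(G(x)>x+\eps\text{ for some }x\in[0,1]\big)\le e^{-2m\eps^2}$.
\end{lemma}

\subsection{DKW prediction sets}
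Let $\eps=\sqrt{\log(2/\delta)/(2m)}$. The DKW band is the step band with
$\ell_j=j/m-\eps$ and $u_j=j/m+\eps$ for $0\le j\le m$. In our notation, the
constants of \citet{sk} are
\[
\Delta^{\DKW}:=\frac{2\eps}3+\frac1{3m},\qquad
\kappa^{\DKW}_{\al,\delta}:=(\delta/2)^{1/\{4v(\pi_\al(\Delta^{\DKW}))\}}.
\]

\begin{theorem}[Validity, excess coverage and fixed-level coverage]\label{thm:dkw}
The DKW band is valid, so its prediction sets satisfy \eqref{eq:main}. If the
scores are distinct, then $R_\al\le\sqrt{2\log(2/\delta)/m}+1/m$ for all $\al$.
For every $F$ and all $\al,\delta\in(0,1)$,
\[
\prob\big(\cov(\wh C_\al)\ge1-\al\big)\ge1-\kappa^{\DKW}_{\al,\delta}\ge1-\delta/2 .
\]
\end{theorem}

\subsection{D\"umbgen--Wellner prediction sets}
The DW band of \citet{dw} narrows in the tails. Fix $\nu>3/4$ and put
\[
C(x):=\log\log\frac e{4v(x)},\qquad \Gamma(x):=C(x)+\nu\log\big(1+C(x)^2\big),
\]
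with $\Gamma(0)=\Gamma(1)=\infty$. The function $\Gamma$ is continuous on
$(0,1)$, vanishes at $1/2$, and increases with $|x-1/2|$. Let $C_\nu(a,x)$ be its
minimum between $a$ and $x$, which is its value at the median of $a$, $x$ and
$1/2$. Define
\[
H(a,x):=mK(a,x)-C_\nu(a,x),\qquad T:=\sup_{0<x<1}H(G(x),x),
\]
and let $\tau$ be the $(1-\delta)$-quantile of $T$. For $0\le j\le m$, the
numbers $\ell_j$ and $u_j$ are the infimum and supremum of
\begin{equation}\label{eq:accept}
\{x\in(0,1):H(j/m,x)\le\tau\}.
\end{equation}
Since $H(1-a,1-x)=H(a,x)$, we have $\ell_{m-j}=1-u_j$. This is therefore the band
used by \citet{sk}, who write $C^u_\nu$ for $\Gamma$ and $\kappa_n^{\DW}(\delta)$
for $\tau$. Their constants are
\[
\Delta^{\DW}:=\max_{1\le i\le m}\Big(\frac{i+1}m-\ell_i\Big),\qquad
\kappa^{\DW}_{\al,\delta}:=\exp\big\{-\tau-\Gamma(\pi_\al(\Delta^{\DW}))\big\}.
\]

\begin{theorem}[Validity, excess coverage and fixed-level coverage]\label{thm:dw}
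The DW band is a valid step band, so its prediction sets satisfy
\eqref{eq:main}. If the scores are distinct, then
$R_\al\le w_{j_\al}+w_{j_\al-1}+1/m$ for all $\al$. For every $F$ and all
$\al,\delta\in(0,1)$,
\[
\prob\big(\cov(\wh C_\al)\ge1-\al\big)\ge1-\kappa^{\DW}_{\al,\delta}\ge1-e^{-\tau}.
\]
\end{theorem}

In \citet{sk}, the last assertions of Theorems~\ref{thm:dkw} and~\ref{thm:dw}
assume that $F$ is continuous.

\section{Conclusion}\label{sec:concl}
We have derived the simultaneous and fixed-level guarantees of \citet{sk},
including the validity of both bands, from the quantile transform and one
comparison of volumes. The analytic tools are Taylor's formula, convexity and
the intermediate value theorem. The shortest complete route that we could
examine combines their paper with Reeve's proof and the beta inequalities.
Compared with it, ours dispenses with filtrations, martingales, Doob's
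inequality, the dyadic limit, the implicit function lemma, beta distributions
and the separate treatment of discrete scores. The passage from a valid band to
prediction sets is unchanged. Our volume computation uses the product structure
of the sample, so it does not address exchangeable data.

\appendix

\section{Reduction to uniform scores}\label{app:unif}
We use the standard quantile transform. Realize the scores as
$S_i=\inf\{t:F(t)\ge U_i\}$. Then $S_i\le t$ if and only if $U_i\le F(t)$, whether
or not $F$ is continuous. Hence
\begin{equation}\label{eq:couple}
\wh F(t)=G(F(t))\qquad\text{for all }t\in\R .
\end{equation}

Consider a step band, and write $p=1-\al$ and $j=j_\al$. If $j=m+1$, then
$\wh Q_\al=\infty$, the coverage is $1$, and the fixed-level bounds are trivial.
Suppose that $j\le m$ and that the coverage $F(\wh Q_\al)$ is less than $p$. Then
$\wh Q_\al$ is finite, and $\ell(\wh Q_\al)\ge p$ forces
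$\wh F(\wh Q_\al)\ge j/m$. By \eqref{eq:couple}, $G(p)\ge j/m$. Thus
\begin{equation}\label{eq:fail}
\prob\big(\cov(\wh C_\al)<p\big)\le\prob\big(U_{(j)}\le p\big)\qquad(j\le m).
\end{equation}
If the scores are distinct, $m\wh F$ takes the values $0,1,\dots,m$ in turn, so
$u(\wh Q_\al)=u_j$. Since $\ell_{j-1}<p$,
\begin{equation}\label{eq:excess}
R_\al=u_j-p<u_j-\ell_{j-1}\qquad(j\le m+1).
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
On the event that $\ell\le F\le u$ everywhere, every $\al$ satisfies
\[
1-\al\le\ell(\wh Q_\al)\le F(\wh Q_\al)=\cov(\wh C_\al)\le u(\wh Q_\al)
=1-\al+R_\al .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vol}}
\begin{proof}
Say that $x\in(-\infty,1]^m$ has \emph{type $k$} if $k$ is the largest index with
$x_{(k)}\le b_k$. Because the $b_k$ are nondecreasing, this is equivalent to the
following: exactly $k$ coordinates are at most $b_k$, and the other $m-k$, listed
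in increasing order, exceed $b_{k+1},\dots,b_m$ respectively. The $k$ small
coordinates are otherwise unconstrained. So, for every $r\ge0$, the points of
type $k$ in $[-r,1]^m$ have volume $c_k(b_k+r)^k$, where
\[
c_k=\binom mk\operatorname{vol}\big\{y\in(b_k,1]^{m-k}:
y_{(i)}>b_{k+i}\text{ for all }i\big\}\qquad(c_m=1)
\]
does not depend on $r$. Different types are disjoint. Taking $r=0$ and then
$r=\lambda$ gives
\[
\prob\big(U_{(k)}\le b_k\text{ for some }k\big)=\sum_{k=1}^mc_kb_k^k,
\qquad \sum_{k=1}^mc_k(b_k+\lambda)^k\le(1+\lambda)^m .
\]
Comparing the two sums term by term proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
We first record a known bound on $K$ \citep[see][]{massart,dw,reeve}, with its
standard derivation. The function $K(\cdot,p)$ and its derivative vanish at $p$,
and its second derivative is the convex function $1/v(x)=1/x+1/(1-x)$. Apply
Taylor's formula, and then Jensen's inequality for the density $2(1-y)$ on
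$[0,1]$, whose mean is $1/3$. For $0<p<p+\eps\le1$, this gives
\begin{equation}\label{eq:kl}
K(p+\eps,p)=\frac{\eps^2}2\int_0^1\frac{2(1-y)}{v(p+\eps y)}\,dy
\ge\frac{\eps^2}{2v(p+\eps/3)}\ge2\eps^2 .
\end{equation}

\begin{proof}
Put $\psi_\lambda(a,t):=a\log(1+\lambda/t)-\log(1+\lambda)$. The $k$-th term of
the maximum in Lemma~\ref{lem:vol} is $\exp\{-m\psi_\lambda(k/m,b_k)\}$ if
$b_k>0$, and is zero otherwise. For $0<p<a<1$, the choice $\lambda=(a-p)/(1-a)$
gives
\begin{equation}\label{eq:tilt}
1+\lambda=\frac{1-p}{1-a},\qquad p+\lambda=a(1+\lambda),\qquad
\psi_\lambda(a,p)=K(a,p).
\end{equation}

\emph{Part (a).} The case $a=p$ is trivial, and for $a=1$ both sides equal $p^m$.
Otherwise, apply Lemma~\ref{lem:vol} with this $\lambda$, with $b_k=0$ for $k<j$,
and with $b_k=p$ for $k\ge j$. The claim follows because
$\psi_\lambda(k/m,p)\ge\psi_\lambda(a,p)=K(a,p)$ for $k\ge j$.

\emph{Part (b).} We may assume $\eps<1$. If $G(x)>x+\eps$, then $k=mG(x)\ge1$
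satisfies $U_{(k)}\le x<k/m-\eps$. By Lemma~\ref{lem:vol} with
$b_k=\max(k/m-\eps,0)$, it suffices to find one $\lambda>0$ such that
\[
\varphi_\lambda(t):=\psi_\lambda(t+\eps,t)\ge2\eps^2\qquad\text{for all }t>0 .
\]
In terms of $y=1/(t+\eps)\in(0,1/\eps)$,
\[
\varphi_\lambda(t)+\log(1+\lambda)=\int_0^\lambda\frac{t+\eps}{t+r}\,dr
=\int_0^\lambda\frac{dr}{1+(r-\eps)y}.
\]
The last integrand is the reciprocal of a positive affine function of $y$. So
$\varphi_\lambda$ is convex as a function of $y$, and any stationary point of
$\varphi_\lambda$ is a global minimum.

For $p\in(0,1-\eps)$, let $a=p+\eps$ and $\lambda=\eps/(1-a)$. By
\eqref{eq:tilt}, the derivative of $t\mapsto\varphi_\lambda(t)$ at $t=p$ is
\[
\log\frac{p+\lambda}p-\frac{a\lambda}{p(p+\lambda)}
=\log\frac{(p+\eps)(1-p)}{p(1-p-\eps)}-\frac\eps{p(1-p)} .
\]
The right side is continuous in $p$. It tends to $-\infty$ as $p\downarrow0$ and
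to $+\infty$ as $p\uparrow1-\eps$. Fix a $p$ at which it vanishes, together with
the corresponding $\lambda$. By \eqref{eq:tilt} and \eqref{eq:kl}, for all $t>0$,
\[
\varphi_\lambda(t)\ge\varphi_\lambda(p)=K(p+\eps,p)\ge2\eps^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dkw}}
\begin{proof}
Write $p=1-\al$ and $j=j_\al$.

\emph{Validity.} The uniform sample $(1-U_i)$ has an empirical CDF $G^*$ with
$x-G(x)\le G^*(1-x)-(1-x)$. Applying Lemma~\ref{lem:tail}(b) to $G$ and to $G^*$
shows that $\sup_{x\in[0,1]}|G(x)-x|\le\eps$ with probability at least
$1-2e^{-2m\eps^2}=1-\delta$. By \eqref{eq:couple}, the band is valid.

\emph{Excess coverage.} By \eqref{eq:excess},
$R_\al<u_j-\ell_{j-1}\le2\eps+1/m$.

\emph{Fixed level.} We may assume $j\le m$, so that $p+\eps\le j/m\le1$. By
\eqref{eq:fail}, Lemma~\ref{lem:tail}(a) with $a=p+\eps$, and \eqref{eq:kl},
\[
\prob\big(\cov(\wh C_\al)<p\big)\le\exp\Big\{-\frac{m\eps^2}{2v(p+\eps/3)}\Big\}
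=(\delta/2)^{1/\{4v(p+\eps/3)\}}.
\]
Since $p+\eps/3\in[p,p+\Delta^{\DKW}]$, we have
$v(p+\eps/3)\le v(\pi_\al(\Delta^{\DKW}))\le1/4$. The probability is therefore
at most $\kappa^{\DKW}_{\al,\delta}\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dw}}
\begin{proof}
We first check that the band is a step band. Take $x=1/2$ if $G(1/2)\ne1/2$, and
take $x$ slightly above $1/2$ otherwise. In both cases
$C_\nu(G(x),x)=0<K(G(x),x)$. So $T>0$, and hence $\tau>0$. As $H\le mK$, the set
\eqref{eq:accept} contains every $x\in(0,1)$ close enough to $j/m$. Thus
$0\le\ell_j\le j/m\le u_j\le1$ for $0\le j\le m$. Now write $p=1-\al$ and
$j=j_\al$.

\emph{Validity.} The event $T\le\tau$ has probability at least $1-\delta$. On it,
\eqref{eq:couple} gives $H(\wh F(t),F(t))\le\tau$ whenever $0<F(t)<1$, so $F(t)$
lies in the band. If $F(t)\in\{0,1\}$, then $F(t)=\wh F(t)$, which also lies in
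the band.

\emph{Excess coverage.} By \eqref{eq:excess},
\[
R_\al<u_j-\ell_{j-1}=w_j+w_{j-1}+(\ell_j-u_{j-1})\le w_j+w_{j-1}+1/m .
\]

\emph{Fixed level.} We may assume $j\le m$. Every $x\in(0,p)$ lies below
$\ell_j$, so $H(j/m,x)>\tau$. Letting $x\uparrow p$ gives
\[
mK(j/m,p)\ge\tau+C_\nu(j/m,p).
\]
Next, $j/m-\ell_{j-1}\le\Delta^{\DW}$. For $j\ge2$ this holds by definition, and
for $j=1$ it holds because $\ell_0=0$ and $\Delta^{\DW}\ge1/m$. Since
$\ell_{j-1}<p\le\ell_j\le j/m$, it follows that
$[p,j/m]\subseteq[p,p+\Delta^{\DW}]$. Hence
$C_\nu(j/m,p)\ge\Gamma(\pi_\al(\Delta^{\DW}))\ge0$. By \eqref{eq:fail} and
Lemma~\ref{lem:tail}(a) with $a=j/m$,
\[
\prob\big(\cov(\wh C_\al)<p\big)\le e^{-mK(j/m,p)}
\le\kappa^{\DW}_{\al,\delta}\le e^{-\tau}.\qedhere
\]
\end{proof}

\end{document}
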